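# How far do credibility and coverage match? A freezing transition for Bayesian credible bands

Claude

*Autonomous unpublished manuscript*

In his discussion of Szabó, van der Vaart and van Zanten (2015a), Ghosal (2015) makes a suggestion that I think deserves a closer look. Nonparametric credible sets need not be confidence sets. In the examples of Cox (1993) and Freedman (1999), the coverage of an $L_2$-credible ball of fixed level comes arbitrarily close to zero infinitely often, at almost every function drawn from the prior. The usual remedies are to undersmooth [Knapik, van der Vaart and van Zanten (2011)], to weaken the norm [Castillo and Nickl (2013)] or to inflate the set. Ghosal suggests letting the credibility $1-\gamma_n$ tend to one, so that the Bayesian and the frequentist agree "at the infinitesimal level." He sets aside the question of how fast the coverage then tends to one.

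This note answers that question for the $L_\infty$-band that Ghosal constructs. At functions typical of the prior, the actual probability of error is asymptotically equal to the stated one when $\gamma_n$ is polynomially larger than $n^{-2\alpha/(2\alpha+1)}$, the square of the $L_2$-contraction rate. At that level it is half of the stated one. At polynomially smaller levels it is of smaller order, and it depends on the true function through a stable random factor. The same transition occurs when the regularity $\alpha$ is chosen by empirical or hierarchical Bayes.

Let us first state the question for a general model. Suppose that a region has posterior probability $1-\gamma_n$, and let $Q_n(\theta_0)$ be the probability under $\theta_0$ that it misses $\theta_0$. The prior mean of $Q_n$ is $\gamma_n$, so $Q_n\to0$ in prior probability whenever $\gamma_n\to0$. This says little about whether a reported risk of $10^{-6}$ means what it says. We shall say that credibility and coverage *match* if $Q_n/\gamma_n\to1$.

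The closest results that I know concern other notions of agreement. Ghosal (2015) and Yoo and Ghosal (2016) show that inflated bands have coverage tending to one. Yang, Bhattacharya and Pati (2017) show that bands of fixed level from undersmoothing Gaussian priors are conservative. Sniekers and van der Vaart (2020) find functions for which adaptive bands have the right order of magnitude, and others for which they mislead. Yano and Kato (2020) bound the absolute coverage error of credible rectangles, and Kleijn (2021) enlarges sets with credibility tending to one into asymptotic confidence sets. None of these determines $Q_n/\gamma_n$ at vanishing levels.

Consider the white noise model in sequence form, $Y_i=\theta_i+n^{-1/2}\varepsilon_i$ with $\varepsilon_i$ i.i.d. $N(0,1)$. Here $f=\sum_i\theta_i\phi_i$, with $\phi_1=1$, $\phi_{2j}(t)=\sqrt2\cos(2\pi jt)$ and $\phi_{2j+1}(t)=\sqrt2\sin(2\pi jt)$. Fix any $\alpha>0$ and put
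$$p=2\alpha+1,\qquad s_*=2\alpha/p .$$
Under the prior $\Pi_\alpha$ the $\theta_i$ are independent $N(0,i^{-p})$. Write $\hat f$ for the posterior mean and $\|\cdot\|$ for the supremum norm. The radius $h_n(\gamma)$ defined by $\Pi_\alpha(\|f-\hat f\|>h_n(\gamma)\mid Y)=\gamma$ is deterministic. We study the uninflated band through
$$Q_n(f_0,\gamma)=P_{f_0}\{\|f_0-\hat f\|>h_n(\gamma)\}.$$
Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

**Theorem 1.** *Let $f_0$ be drawn from $\Pi_\alpha$.*

*(a) Almost surely, for every $0<s<s_*$,*
$$\sup_{n^{-s}\le\gamma\le1/2}\left|\frac{Q_n(f_0,\gamma)}{\gamma}-1\right|\to0 .$$

*(b) For any sequence $\gamma_n\in(0,1/2]$, define $x_n$ by $\gamma_n=n^{-s_*}\exp(-2x_n\sqrt{\alpha\log n})$. Then*
$$\frac{Q_n(f_0,\gamma_n)}{\gamma_n}-\bar\Phi(x_n)\to0\quad\text{in probability}.$$

*(c) Suppose that $\gamma_n=n^{-s+o(1)}$ with $s_*<s<\infty$, and put*
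$$a=\frac{2\alpha}{\sqrt{p+p^2s}-1}\in(0,1).$$
*Then $Q_n(f_0,\gamma_n)=n^{-s_*/a^2+o(1)}$ almost surely. Moreover, for suitable constants $b_n$, the variables $Q_n(f_0,\gamma_n)/b_n$ converge in distribution to the positive stable law with Laplace transform $\exp\{-\Gamma(1-a)z^a\}$.*

By (b), matching holds in probability if and only if $x_n\to-\infty$, and the limiting ratio at $\gamma_n=n^{-s_*}$ is $1/2$. In (c) the true exponent exceeds the nominal one, because
$$s_*/a^2-s=\frac{(\sqrt{p+p^2s}-p)^2}{2\alpha p^2}.$$
For instance, if $\alpha=1/2$, the transition is at $n^{-1/2}$, and the level $1/n$ gives $a\approx0.69$ and exponent about $1.05$.

Recalibration cannot restore the match. Every deterministic radius is $h_n(\gamma_n)$ for some $\gamma_n$. If $Q_n$ were asymptotically equal to $n^{-e}$ with $e>s_*$, monotonicity in $\gamma$ would put us in case (c), where the limit is not degenerate.

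The threshold has a simple explanation. The band fails at a point where the bias and the noise are both large. Averaged over the prior, the cheapest failure takes a fraction $1/p$ of the radius from the bias. A fixed $f_0$ has a largest bias, and once that fraction exceeds it, the failures that determine $\gamma_n$ are no longer available.

This is the freezing mechanism of the random energy model of Derrida (1981). For sums of independent random exponentials, the limits $1$, $1/2$ and the stable laws are known from Bovier, Kurkova and Löwe (2002) and Ben Arous, Bogachev and Molchanov (2005), and our truncation of sums follows that literature. The additional difficulty here is that each summand is a conditional exceedance probability of a Gaussian process, for which there is no formula. We determine its tail by applying Ehrhard's inequality twice, which needs no local regularity theory and so covers every $\alpha>0$.

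**Proof of Theorem 1.** Put
$$k=n^{1/p},\qquad \rho^2=1/p,\qquad \tau^2=1-\rho^2,\qquad L=\lceil e^{(\log\log n)^2}\rceil,\qquad \ell=\log L .$$
We write $\bar o$ for any quantity that is $O((\log n)^{-C})$ for every $C$. Thus $L^{-c}=\bar o$ for $c>0$, while $\ell=o(\sqrt{\log n})$. An event is *rare* if its probability is $O(n^{-C})$ for every $C$. By Markov's inequality, the conditional probability of a rare event given $f_0$ is also $O(n^{-C})$ for every $C$, outside a rare set of $f_0$. Unless stated otherwise, $\gamma\in[n^{-A},1/2]$ for an arbitrary fixed $A$, and the estimates are uniform in $\gamma$.

Write $\theta_{0i}=i^{-p/2}\xi_i$, and let
$$g_1(x)=\frac{|x|^{p/2}}{1+|x|^p},\qquad g_2(x)=\frac1{1+|x|^p},\qquad c_0=\int_0^\infty g_2,\qquad \sigma_n^2=\frac{c_0k}{n}.$$
Then $g_1^2+g_2^2=g_2$, and integration by parts gives $\int_0^\infty g_1^2=\rho^2c_0$. We have $(f_0-\hat f)/\sigma_n=B+V$, where
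$$B=\frac1{\sqrt{c_0k}}\sum_ig_1(i/k)\xi_i\phi_i,\qquad V=-\frac1{\sqrt{c_0k}}\sum_ig_2(i/k)\varepsilon_i\phi_i .\tag{1}$$
The process $B+V$ has the posterior law of $(f-\hat f)/\sigma_n$. Hence $u=h_n(\gamma)/\sigma_n$ satisfies
$$\gamma=P(\|B+V\|>u),\qquad Q_n=P(\|B+V\|>u\mid\xi).$$

We use one estimate for Gaussian series repeatedly. Let $G=\sum_ic_i\zeta_i\phi_i$, with $\zeta_i$ i.i.d. $N(0,1)$ and
$$|c_i|\le Kk^{-1/2}(1+i/k)^{-(1+\alpha)/2}.\tag{2}$$
Put $r=\min(\alpha,1)/4$. Since $|\phi_i(t)-\phi_i(t')|\lesssim(i|t-t'|)^r$, we have $EG(t)^2\lesssim K^2$ and $E|G(t)-G(t')|^2\lesssim K^2(k|t-t'|)^{2r}$. Dudley's and Borell's inequalities [van der Vaart and Wellner (1996), Corollary 2.2.8 and Proposition A.2.1] give $(E\|G\|^j)^{1/j}\lesssim K\sqrt{\log n}$ for each fixed $j$. They also give, outside a rare event,
$$\|G\|\le K\log n,\qquad \sup_{|t-t'|\le2/(kL)}|G(t)-G(t')|\le KL^{-r}\log n .\tag{3}$$
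Both series in (1) satisfy (2) with $K\lesssim1$. In particular $u\lesssim\sqrt{\log n}$.

*We first replace $B$ and $V$ by stationary processes with a finite range of dependence.* Take an even Schwartz function $J\ge0$ with integral one, such that $\int J(x)e^{-\mathrm i\pi xv}dx=0$ for $|v|\ge1$. Set $\tilde g_j(x)=\int g_j(x-y/L)J(y)\,dy$ and $\omega_i=2\lfloor i/2\rfloor$. Considering $|y|\le1$ and $|y|>1$ separately shows that
$$|g_j(x+y)-g_j(x)|\lesssim|y|^{1/2}(1+|y|)^{p/2}(1+|x|)^{-p/2}.$$
Consequently $|\tilde g_j(\omega_i/k)-g_j(i/k)|\lesssim L^{-1/2}(1+i/k)^{-p/2}$.

Substitute $\tilde g_j(\omega_i/k)$ for $g_j(i/k)$ in (1). The resulting processes are stationary on the circle, with covariances $(c_0k)^{-1}\sum_{l\in\mathbb Z}\tilde g_j(2l/k)^2e^{2\pi\mathrm ilt}$. The numbers $\tilde g_j(2l/k)$ are the Fourier coefficients of a function supported in $[-L/k,L/k]$, so these covariances vanish at distances greater than $2L/k$. By the preceding bounds, the variances are $\rho^2+O(L^{-1/2})$ and $\tau^2+O(L^{-1/2})$. Rescale to obtain $\tilde B$ and $\tilde V$ with variances exactly $\rho^2$ and $\tau^2$. Then $B-\tilde B$ and $V-\tilde V$ satisfy (2) with $K\lesssim L^{-1/2}$.

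Let $m=\lfloor k/L^2\rfloor$, and place a regular grid of $mL^3$ points on the circle. Its mesh lies between $1/(kL)$ and $2/(kL)$. By (3), outside a rare event, $\|B+V\|$ is within $\eta=L^{-r/2}$ of the grid maximum of $|\tilde B+\tilde V|$. Let $\tilde Q(x)$ be the conditional probability, given $\xi$, that this maximum exceeds $x$.

To control the effect of moving $x$, let $(W_i)$ be a Gaussian vector with common variance $\sigma^2$ and $|EW_i|\le\mu$. For $d\ge0$,
$$P(\max W_i>x+d)\ge P(\max W_i>x)\exp\Big\{-d\Big(\frac{|x|+d+\mu}{\sigma^2}+\frac1\sigma\Big)\Big\}.\tag{4}$$
The argument rests on a monotonicity used by Chernozhukov, Chetverikov and Kato (2015). Each $W_j-W_i$ is a nonpositive multiple of $W_i$ plus a term independent of $W_i$. Hence the probability that $i$ is the first maximizing index, given $W_i=y$, is nondecreasing in $y$. The ratio of the two probabilities in (4) is therefore at least $\min_iP(W_i>x+d)/P(W_i>x)$. Now (4) follows because the normal hazard rate at $z$ is at most $|z|+1$.

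Apply (4) to the grid values of $\pm(\tilde B+\tilde V)$ given $\xi$, with $\sigma=\tau$ and $\mu=\|\tilde B\|\lesssim\log n$. For $0\le x\lesssim\sqrt{\log n}$ we have $\tilde Q(x)\ge\bar\Phi(x/\tau)\ge n^{-C}$, so rare events are negligible in relative terms. Thus, outside a rare set of $\xi$, simultaneously for all such $x$ and all $|d|\lesssim(\log n)^{-2}$,
$$P(\|B+V\|>x+d\mid\xi)=\{1+O((|d|+\eta)\log n)\}\,\tilde Q(x).\tag{5}$$
The same argument without conditioning gives $E\tilde Q(u)=(1+\bar o)\gamma$.

*Next we express $Q_n$ through independent variables.* Divide the grid into $m$ blocks of $L^3$ consecutive points. Call the first $3L^2$ points of a block its margin, and the rest its core. Different cores are more than $2L/k$ apart.

Shifting the union of the margins by multiples of $6L^2$ grid steps produces $\nu=\lfloor L/6\rfloor$ sets that are also more than $2L/k$ apart. Let $Q^{(1)},\dots,Q^{(\nu)}$ be the conditional probabilities that $|\tilde B+\tilde V|$ exceeds $u$ somewhere on each of these sets. They are positive and i.i.d., and
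$$\tilde Q(u)\ge1-\prod_j(1-Q^{(j)})\ge\tfrac12\min\Big(1,\sum_jQ^{(j)}\Big).$$
Taking expectations in the first inequality gives $EQ^{(1)}\lesssim\gamma/L$. The second inequality and exchangeability give
$$E\{Q^{(1)}/\tilde Q(u)\}\le2/\nu+2EQ^{(1)}\lesssim1/L.$$
So the margins may be discarded. Let $X_j$ be the conditional probability of an exceedance on the $j$th core. The $X_j$ are i.i.d. copies of a variable $X$, and outside an event of probability $\bar o$,
$$Q_n=(1+\bar o)\Big\{1-\prod_{j\le m}(1-X_j)\Big\},\qquad \gamma=(1+\bar o)\{1-(1-EX)^m\}.\tag{6}$$

List the values of $\pm\tilde B$ and $\pm\tilde V$ on one core as $(B_i)_{i\le N}$ and $(V_i)_{i\le N}$, where $N\le2L^3$. Then $X=P(\max_i(B_i+V_i)>u\mid\xi)$, and $\bar\Phi(u)\le EX\le N\bar\Phi(u)$. Since $mEX\asymp\gamma$ by (6),
$$u^2/2=\log k+\log(1/\gamma)+O(\ell).\tag{7}$$
In particular $u\asymp\sqrt{\log n}$. Put $y_*=\rho\sqrt{2\log m}$. By (7), we can fix $\kappa>0$, as small as we wish, so that $y_*$ and $\rho^2u$ lie in $[2\kappa u,(1-2\kappa)u]$. Let $I=[\kappa u,(1-\kappa)u]$.

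*We now determine the distribution of $X$.* Ehrhard's (1983) inequality states that, for a Gaussian measure $\mu$ on $\mathbb R^N$, convex sets $K_0,K_1$ of positive measure and $0\le\lambda\le1$,
$$\Phi^{-1}\mu(\lambda K_1+(1-\lambda)K_0)\ge\lambda\Phi^{-1}\mu(K_1)+(1-\lambda)\Phi^{-1}\mu(K_0).$$
Degenerate measures are covered by pulling the sets back under a linear map. The inequality shows that
$$b\longmapsto u-\tau\,\Phi^{-1}P(V_i+b_i\le u\text{ for all }i)$$
is a convex function on $\mathbb R^N$, with $+\infty$ allowed as a value. Let $F$ be its value at $b=(B_i)$. Then
$$X=H(F),\qquad\text{where }H(y)=\bar\Phi((u-y)/\tau).$$
Since $F$ is a convex function of a Gaussian vector, a second application of the inequality, to its sublevel sets, shows that $y\mapsto\Phi^{-1}P(F\le y)$ is concave.

Let $M=\max_iB_i$, so that $H(M)\le X\le NH(M)$. Using $\bar\Phi(z+d)\le e^{-zd}\bar\Phi(z)$ for $z,d\ge0$, we obtain
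$$F\ge M,\qquad\text{and}\qquad F\le M+C\ell/u\ \text{ if }M\le(1-\kappa/2)u.\tag{8}$$
For $\kappa u/2\le y\le(1-\kappa/2)u$ it follows that
$$\bar\Phi(y/\rho)\le P(F>y)\le N\bar\Phi((y-C\ell/u)/\rho)\le\bar\Phi(y/\rho-C'\ell/u).$$
Hence the convex function $D(y)=y/\rho-\Phi^{-1}P(F\le y)$ takes values in $[0,C'\ell/u]$ on this interval. Convexity then bounds its slope on the smaller interval $I$. We conclude that $D$ is Lipschitz on $I$, and that there
$$P(F>y)=\bar\Phi(y/\rho-D(y)),\qquad0\le D\lesssim\ell/u,\qquad|D'|\lesssim\ell/u^2.\tag{9}$$

Let $P^*$ be the probability measure with density $X/EX$. For every Borel set $\mathcal E$,
$$P^*(M\in\mathcal E)\le\frac{N}{\bar\Phi(u)}\sum_iE\{H(B_i);B_i\in\mathcal E\}=N^2P(B_1\in\mathcal E\mid B_1+V_1>u).$$
Now $B_1$ equals $\rho^2(B_1+V_1)$ plus an independent $N(0,\rho^2\tau^2)$ variable. Together with (8), this gives, for each fixed $\epsilon>0$ and some $c_\epsilon>0$,
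$$P^*(|F-\rho^2u|>\epsilon u)\lesssim n^{-c_\epsilon}.\tag{10}$$

On $I$, the $P^*$-density of $F$ is proportional to $H(y)\,\Phi'(y/\rho-D(y))\,(1/\rho-D'(y))$. By (9), the function $yD/\rho-D^2/2$ has slope $O(\ell/u)=o(1)$. Use Mills' ratio for $H$ and the identity
$$\frac{y^2}{\rho^2}+\frac{(u-y)^2}{\tau^2}=u^2+\frac{(y-\rho^2u)^2}{\rho^2\tau^2}.\tag{11}$$
In the variable $t=(y-\rho^2u)/(\rho\tau)$, the density is then proportional to $\exp\{-t^2/2+o(1)(1+|t|)\}$, uniformly on $I$. By (10) and dominated convergence,
$$(F-\rho^2u)/(\rho\tau)\rightsquigarrow N(0,1)\quad\text{under }P^*.\tag{12}$$

For $y\in I$, (9), (11) and $EX\ge\bar\Phi(u)$ also give
$$mP(F>y)=\exp\Big\{\frac{y_*^2-y^2}{2\rho^2}+O(\ell)\Big\},\qquad\frac{H(y)}{mEX}\le\exp\Big\{\frac{y^2-y_*^2}{2\rho^2}+O(\ell)\Big\}.\tag{13}$$
Taking $y=y_*+\kappa u$ shows that $\max_jX_j\le n^{-c}$ with probability $1-O(n^{-c})$. With $S=\sum_jX_j$, (6) therefore becomes
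$$Q_n=(1+\bar o)(1-e^{-S}),\qquad\gamma=(1+\bar o)(1-e^{-mEX}),\tag{14}$$
outside an event of probability $\bar o$. Finally, write $X_j=H(F_j)$ and $S_y=\sum_jX_j1\{F_j\le y\}$. Then
$$E\frac{S_y}{mEX}=P^*(F\le y),\qquad\operatorname{var}\frac{S_y}{mEX}\le\frac{H(y)}{mEX}.\tag{15}$$

*We turn to the three ranges of $\gamma$.* Suppose first that $\gamma\ge n^{-s}$ with $s<s_*$. Then $1+ps<p$, so (7) gives $y_*-\rho^2u\gtrsim u$. Take $y$ halfway between $\rho^2u$ and $y_*$. By (10), (13) and (15), $E|S/(mEX)-1|\lesssim n^{-c}$. Hence, by (14),
$$Q_n/\gamma=1+\bar o\quad\text{outside an event of probability }\bar o.\tag{16}$$

For (b), fix $\epsilon>0$. By (13) and (15), the variance of $S_{y_*-\epsilon}/(mEX)$ tends to zero. By (13), the probability that some $F_j$ exceeds $y_*+\epsilon$ tends to zero. By (12), the terms with $|F_j-y_*|\le\epsilon$ contribute $O(\epsilon)+o(1)$ to the mean of $S/(mEX)$. Letting $\epsilon\to0$, we find that $S/(mEX)-\Phi(z_n)\to0$ in probability, where, by (7),
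$$z_n=\frac{y_*-\rho^2u}{\rho\tau}=\frac{2\log m-\rho^2u^2}{\tau(\sqrt{2\log m}+\rho u)}=\frac{-4x_n\sqrt{\alpha\log n}/p+O(\ell)}{\tau(\sqrt{2\log m}+\rho u)}.$$
The denominator is of order $\sqrt{\log n}$, and it is asymptotic to $4\sqrt{\alpha\log n}/p$ when $x_n$ is bounded. Thus $\Phi(z_n)-\bar\Phi(x_n)\to0$. Along subsequences with $\gamma_n\to0$, (14) now gives (b). Along subsequences with $\gamma_n$ bounded away from zero, (16) gives it.

To finish (b), consider $\gamma_n<n^{-A}$, where $x_n\to\infty$. The variance of $B(0)+V(0)$ tends to one, so $u^2\ge(2-o(1))\log(1/\gamma_n)$. With probability tending to one, $\|B\|+E\|V\|\le C\sqrt{\log n}$, where $C$ depends only on $\alpha$. Borell's inequality then gives
$$Q_n\le\exp\{-(u-C\sqrt{\log n})^2/(2\tau^2+o(1))\}.$$
Since $\tau<1$, this is $o(\gamma_n)$ if $A$ is large enough.

For (c), put $v=\sqrt{p+p^2s}>p$. By (7), $u/y_*\to v$. Define $y_n$ by $mP(F>y_n)=1$, and let $b_n=H(y_n)$. By (13), $y_n=y_*+O(\ell/u)$, so
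$$b_n=n^{-(v-1)^2/(2\alpha p)+o(1)}=n^{-s_*/a^2+o(1)}.$$
By (9), uniformly for almost every $y\in I$,
$$-\frac{d}{dy}\log P(F>y)\sim\frac y{\rho^2},\qquad\frac d{dy}\log H(y)\sim\frac{u-y}{\tau^2}.\tag{17}$$
The ratio $\tau^2y/\{\rho^2(u-y)\}$ is increasing in $y$, and at $y_n$ it tends to $2\alpha/(v-1)=a$. Integrating (17) gives
$$mP(X>xb_n)\to x^{-a}\qquad\text{for each }x>0.$$
It also gives $mP(X>xb_n)\le x^{-a'}$ for $\underline x\le x\le1$ and large $n$, where $a'\in(a,1)$ is fixed and $\underline x=H(\kappa u)/b_n$. Moreover,
$$\log(m\underline x)=\frac{y_*(y_*-2\rho^2u)}{2\rho^2\tau^2}+O(\kappa u^2)+o(u^2).$$
Here $y_*<\rho^2u$, so $m\underline x\to0$ if $\kappa$ is small enough. By dominated convergence,
$$mE(1-e^{-zX/b_n})=\int_0^\infty ze^{-zx}\,mP(X>xb_n)\,dx\to\Gamma(1-a)z^a.$$
Thus $S/b_n$ has the stated stable limit, and by (14) so does $Q_n/b_n$.

For small fixed $\epsilon>0$, (17) further gives $mP(X>n^\epsilon b_n)\le n^{-c}$ and $mP(X>n^{-\epsilon}b_n)\ge n^c$. The tail bounds above give $mE(X;X\le n^\epsilon b_n)\lesssim n^\epsilon b_n$. Therefore
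$$n^{-3\epsilon}b_n\le Q_n\le n^{3\epsilon}b_n\quad\text{outside an event of probability }\bar o.\tag{18}$$

*It remains to pass from (16) and (18) to almost sure statements.* Let $G$ be a centered Gaussian process with variances bounded by a constant $\sigma^2$, and suppose that $P(\|G\|>u)=\gamma$. By the Gaussian isoperimetric inequality [Ledoux and Talagrand (1991), Theorem 1.2], $\Phi^{-1}P(\|G\|\le x)$ increases in $x$ at rate at least $1/\sigma$. Hence, for $0\le d\le1$,
$$P(\|G\|>u+d)\le(1-cd)\gamma,\qquad P(\|G\|>u-d)\ge(1+cd)\gamma.\tag{19}$$
Consequently, if a random variable is within $d\in[1/n,1]$ of $\|G\|$ outside a rare event, its upper $\gamma$-quantile is within $2d$ of $u$.

Let $n_l=\lceil\exp(l^{1/4})\rceil$. For $n_l\le n<n_{l+1}$ we have $n/n_l-1\lesssim(\log n)^{-3}$. Construct (1) for $n$ and for $n_l$ from the same $\xi$ and $\varepsilon$. Since $g_j(x)+|xg_j'(x)|\lesssim(1+x)^{-p/2}$ for $x>0$, the differences satisfy (2) with $K\lesssim(\log n)^{-3}$. By (3), (19) and (5), outside a rare set of $f_0$,
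$$Q_n(f_0,\gamma)=\{1+O(1/\log n)\}\,Q_{n_l}(f_0,\gamma)\quad\text{for all }\gamma\in[n^{-A},1/2].$$
Rare probabilities are summable in $n$, and probabilities $\bar o$ are summable along $n_l$.

For (a), apply (16) at $n_l$, with a slightly larger $s$, to the $O((\log n_l)^2)$ relevant levels of the form $\frac12e^{-j/\log n_l}$. The Borel–Cantelli lemma and monotonicity of $Q_n$ in $\gamma$ give the assertion for each rational $s$, hence for all $s$. For (c), apply (18) to the levels $n_l^{-s\pm\epsilon}$, which eventually bracket $\gamma_n$, and use the continuity of $s_*/a^2$ in $s$. $\square$

Functions in Ghosal's class $\{f:\sum_ii^\alpha|\theta_i|\le R\}$, which has prior probability zero, behave differently. There $\|B\|\lesssim1$, so $Q_n$ lies between the two probabilities $P(\|V\|>u\pm C)$. A union bound over the grid, and a lower bound using one point from each core, give $Q_n=k^{1+o(1)}e^{-u^2/(2\tau^2)}$. For $\gamma_n=n^{-s+o(1)}\le1/2$ with $s\ge0$, this equals $n^{-(1+p^2s)/(2\alpha p)+o(1)}$ by (7). On that class, therefore, the uninflated band is conservative by a power of $n$ at every such level.

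We next consider unknown regularity. Fix $0<\alpha_1<\alpha_2$, and let
$$\Lambda_n(\beta)=-\frac12\sum_i\Big\{\log(1+ni^{-1-2\beta})-\frac{n^2Y_i^2}{i^{1+2\beta}+n}\Big\}$$
be the marginal log-likelihood of Szabó, van der Vaart and van Zanten (2015a). The empirical Bayes posterior plugs in a maximizer of $\Lambda_n$ over $[\alpha_1,\alpha_2]$. The hierarchical posterior uses a prior density on that interval, which we take to be bounded away from zero. For either posterior, form the uninflated $(1-\gamma)$-credible band around its mean, and let $\hat Q_n(f_0,\gamma)$ be its non-coverage probability. Since the radius is now random, an unusual sample could in principle dominate such a small probability. The next result rules this out.

**Theorem 2.** *For every $\alpha\in[\alpha_1,\alpha_2]$, for $\Pi_\alpha$-almost every $f_0$ and every $A<\infty$,*
$$\sup_{n^{-A}\le\gamma\le1/2}\left|\frac{\hat Q_n(f_0,\gamma)}{Q_n(f_0,\gamma)}-1\right|\to0 .$$
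*Thus Theorem 1 holds for both adaptive bands at all levels $\gamma_n\ge n^{-A}$.*

**Proof.** Both posteriors have the form $\int\Pi_\beta(\cdot\mid Y)\,\mu(d\beta)$ for a data-dependent measure $\mu$. We work under the joint law with $f_0\sim\Pi_\alpha$. Then the $Y_i$ are independent $N(0,\lambda_i(\alpha))$, where $\lambda_i(\beta)=i^{-1-2\beta}+1/n$. Put $\delta=k^{-1/4}$.

If $|\beta-\alpha|\ge\delta$ and $2\le i\le k$, then $|\log(\lambda_i(\beta)/\lambda_i(\alpha))|\gtrsim\delta$, because $i^{-p}\ge1/n$. The Hellinger affinity of $N(0,\lambda)$ and $N(0,\lambda')$ is $\{\cosh(\frac12\log(\lambda/\lambda'))\}^{-1/2}$. Hence
$$Ee^{(\Lambda_n(\beta)-\Lambda_n(\alpha))/2}\le e^{-ck\delta^2}=e^{-c\sqrt k}.$$
Write $\hat f_\beta$ for the posterior mean under $\Pi_\beta$. We have
$$\sup_\beta|\Lambda_n'(\beta)|\le n\sum_ii^{-1-2\alpha_1}(\log i)(1+nY_i^2),\qquad\sup_\beta\|\hat f_\beta\|\le\sqrt2\,n\sum_ii^{-1-2\alpha_1}|Y_i|.$$
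Both bounds have mean $O(n^2)$, so both are at most $\exp(k^{1/4})$ outside a rare event. Markov's inequality on a net of mesh $\exp(-k^{1/4})$ now shows that, outside a rare event,
$$\sup_{|\beta-\alpha|\ge\delta}\Lambda_n(\beta)\le\Lambda_n(\alpha)-c'\sqrt k.$$
Also $\Lambda_n(\beta)\ge\Lambda_n(\alpha)-1$ for $|\beta-\alpha|\le\exp(-k^{1/4})$. For either procedure it follows that $\mu(|\beta-\alpha|>\delta)\le e^{-c''\sqrt k}$ outside a rare event.

Let $w_i(\beta)=n/(n+i^{1+2\beta})$. Under $\Pi_\beta(\cdot\mid Y)$, the process $f-\hat f_\beta$ has the law of $Z_\beta=n^{-1/2}\sum_iw_i(\beta)^{1/2}\zeta_i\phi_i$. For $|\beta-\alpha|\le\delta$, since $k^\delta\to1$,
$$w_i(\beta)\lesssim(1+i/k)^{-p+2\delta},\qquad1-w_i(\beta)\lesssim1-w_i(\alpha).$$
Further, $\partial_\beta w_i=-2w_i(1-w_i)\log i$ and $\operatorname{var}Y_i=\{n(1-w_i(\alpha))\}^{-1}$. So $\partial_\beta\hat f_\beta$ and $\partial_\beta Z_\beta$ satisfy (2) with $K\lesssim\sigma_n\log n$. Integrate in $\beta$, and apply Minkowski's and Markov's inequalities with arbitrarily high moments. This gives, outside a rare event,
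$$\sup_{|\beta-\alpha|\le\delta}\big(\|\hat f_\beta-\hat f_\alpha\|+\|Z_\beta-Z_\alpha\|\big)\le\sigma_n\delta^{1/2}.$$

Outside a rare set of data, the adaptive posterior mean is therefore within $2\sigma_n\delta^{1/2}$ of $\hat f_\alpha$. Moreover, the centered adaptive posterior can be coupled with $Z_\alpha$ to within $4\sigma_n\delta^{1/2}$, except on a rare event. By (19), the adaptive radius is within $8\sigma_n\delta^{1/2}$ of $h_n(\gamma)$ for all $\gamma\in[n^{-A},1/2]$. Now (5), with $|d|\le10\delta^{1/2}$, gives $\hat Q_n/Q_n=1+\bar o$ uniformly in $\gamma$, outside a rare set of $f_0$. The Borel–Cantelli lemma completes the proof. $\square$

Theorem 2 concerns functions typical of one of the priors. It does not establish Ghosal's heuristic claim of coverage for every polished tail sequence. Szabó, van der Vaart and van Zanten (2015b) caution that the marginal likelihood may select a regularity different from the one that governs the supremum norm. It would be interesting to find a deterministic condition on $f_0$ under which the conclusion of Theorem 1(a) holds.

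The theorems are asymptotic. The transition window has width of order $\sqrt{\log n}$ in $\log(1/\gamma_n)$, so the change will be gradual at moderate sample sizes. The almost sure behavior inside this window remains open.

Finally, one may ask what happens in regression and density estimation. The threshold here depends only on the effective dimension $k$ and the ratio of sampling variance to squared bias, through $\log(1/\gamma_n)\sim(\tau^2/\rho^2)\log k$. I expect the same formula in those models. A proof would require Gaussian approximations with small relative error at polynomially small probabilities.
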